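# The Multicommodity Flow Bounds for Graph Partitioning on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper Sensen's three lower bounds for graph partitioning, 1-1-MC, VarMC and MVarMC, are evaluated on the giant component of the random graph $G(n,c/n)$. We assume unit weights, a fixed number of equally sized parts, and $1+\varepsilon\le c\le n^{o(1)}$. With high probability the MVarMC bound is given asymptotically by an entropy of the 2-core, and each of the other two is the smaller of this value and a cut bound. For constant $c$ the three bounds have order $n/\ln n$, with three different explicit constants. Furthermore, an exact max-flow min-cut theorem follows: in this range of $c$, the maximum uniform multicommodity flow *equals* the sparsest cut up to a sharp threshold at $c=\ln n+(1+o(1))(\ln\ln n)^2$. Finally, for prescribed bounded degrees of at least three, random graphs are shown to maximize all three bounds asymptotically.

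## 1 Introduction

A multicommodity flow of small congestion proves that a graph has no cheap partition. Sensen [22] builds three lower bounds on this principle. In the 1-1-MC all commodities have the same size. In the VarMC each vertex chooses its source strength, and in the MVarMC each commodity has its own size. On his random test graph with 60 vertices and edge probability 0.1, the three bisection bounds are 15.25, 30.00 and 37.83. The first two numbers are $60^2/(4\cdot59)$ and $60/2$, exactly the limits which a single vertex of degree one would impose. The third has no such explanation. So what do the three bounds measure on a typical sparse graph, and when do the free commodity sizes help?

We answer this for unit weights and a fixed number $p$ of equally sized parts. Let $G$ be the giant component of $G(n,c/n)$ with $1+\varepsilon\le c\le n^{o(1)}$. Let $N$ be its order, $h$ its edge expansion, and $k_v$ the degrees in its 2-core. Put
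$$\Lambda=\frac{1}{2\ln N}\sum_v k_v\ln(k_v-1).$$
With high probability, and up to the factor $1-1/p+o(1)$, the three bounds are
$$\min\{Nh/2,\ \Lambda\},\qquad \min\{Nh,\ \Lambda\},\qquad \Lambda .$$
Where the first term of a minimum is smaller by a constant factor, the optimal flow meets a cut bound with no error term. For the 1-1-MC this lasts until the minimum degree is about $\ln\ln n$, and for the VarMC until it is about half of that. Beyond the former point the free sizes gain nothing asymptotically.

Uniform multicommodity flows have been studied from several sides. In [16] Leighton and Rao show that the flow is within a factor $O(\log n)$ of the sparsest cut, and that this factor is attained on bounded degree expanders. Equality of the two quantities is studied by Matula and Shahrokhi in [19]. In [8] Broder, Frieze, Suen and Upfal find the number of edge-disjoint paths which a random graph above the connectivity threshold can route, up to a constant factor. Sharp asymptotics are given by Aldous, McDiarmid and Scott [1] for the complete graph with random capacities, which includes dense random graphs, and by McDiarmid, Scott and Withers [20] for the hypercube. To our knowledge neither the constants nor the exact equality were known for sparse $G(n,c/n)$.

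Our proofs draw on three further lines of work. The sum $\frac12\sum k_v\ln(k_v-1)$ is the minimal volume entropy computed by Lim [17], whose edge lengths we use. It also underlies the irregular Moore bound of Alon, Hoory and Linial [2]. Ben-Hamou and Salez [4] show that it governs the mixing of non-backtracking walks on random graphs. Finally, the giant component is known to be an expander decorated with logarithmic bottlenecks, see Fountoulakis and Reed [12] and Benjamini, Kozma and Wormald [5]. Our main step is to show that the bottlenecks can be loaded to exactly full capacity without lowering the asymptotic capacity of the rest.

Section two fixes the notation. Section three proves the existence of good flows under two deterministic conditions, and section four gives the matching upper bounds. Section five applies both to random graphs. The probabilistic lemmas are proved in the appendix.

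## 2 Definitions

### 2.1 Flow Bounds and Cuts

Throughout, $G=(V,E)$ is a connected graph with $N$ vertices and unit weights. The number $p\ge2$ is fixed and $N$ is large. Put $M=\lceil N/p\rceil$, $R=N-M\lfloor N/M\rfloor$ and $\rho=R(M-R)$. Either $R=0$ or $M-R<p$, so $\rho\le p(N-M)$.

A *demand* is a matrix $d_{v,w}\ge0$ with zero diagonal. It is *routable* if it can be realized by a fractional flow with total load at most one on every edge.

**Definition 1** (Sensen [22])
*With $\bar d_v=\max_w d_{v,w}$ let*
$$CutFlow(d)=\sum_{v,w}d_{v,w}-(M-1)\sum_v\bar d_v+\rho\min_v\bar d_v .$$
*The MVarMC bound $B_M$ is the maximal $CutFlow$ of a routable demand. The VarMC bound $B_V$ is the maximum under the restriction $d_{v,w}=s(v)$ for $w\ne v$. The 1-1-MC bound $B_1$ is the maximum if $s$ also has to be constant.*

We have $B_1\le B_V\le B_M$, and by [22] every partition into $p$ sets of size at most $M$ cuts at least $B_M$ edges. A VarMC demand has $CutFlow=(N-M)\sum_v s(v)+\rho\min_v s(v)$.

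Let $\lambda$ be the *maximum uniform flow*, i.e. the largest amount which can be routed between all unordered pairs simultaneously. Then $B_1=\frac12(N(N-M)+\rho)\lambda$. With $\partial S$ the set of edges leaving $S$, the *sparsest cut* and the *edge expansion* are
$$\sigma=\min_{0<|S|<N}\frac{|\partial S|}{|S|(N-|S|)},\qquad h=\min_{0<|S|\le N/2}\frac{|\partial S|}{|S|}.$$
The second minimum is attained by a connected set.

### 2.2 Entropy and Edge Lengths

**Definition 2**
*The 2-core of $G$ is its largest subgraph of minimum degree at least two. Let $k_v$ be the degree of $v$ in it, and call $v$ a branch vertex if $k_v\ge3$. Summing over the branch vertices, we set*
$$H=\tfrac12\sum_v k_v\ln(k_v-1),\qquad \Lambda=H/\ln N.$$

For edge lengths $\ell\ge0$ we write $\operatorname{dist}$ for the shortest path distance. A function is *Lipschitz* if $|f(x)-f(y)|\le\operatorname{dist}(x,y)$ for all $x,y$. For such $f$ and any edge weights $w\ge0$,
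$$\int w(\partial\{f>u\})\,du=\sum_{xy\in E}w(xy)|f(x)-f(y)|\le\sum_e w(e)\ell(e).\tag{1}$$

**Lemma 1**
*Let $\mathcal D$ be a compact convex set of demands. Suppose that for every $\ell\ge0$ some $d\in\mathcal D$ satisfies $\sum d_{v,w}\operatorname{dist}(v,w)\le\ell(E)$. Then $\mathcal D$ contains a routable demand.*

**Proof:**
By linear programming duality, a demand is routable if and only if it satisfies the inequality for all $\ell$ [13, 21]. The left side is linear in $d$ and concave in $\ell$. So the minimax theorem, applied with $\ell(E)=1$, gives the claim. ■

## 3 Existence of Good Flows

### 3.1 General Idea

We combine a random walk, which spreads flow evenly over most of the graph, with a separate treatment of the few bottlenecks.

**Definition 3**
*A sequence of connected graphs with $N\to\infty$ and $\Lambda>0$ is* well mixed *if the following two conditions hold.*

*(W) There is a probability distribution on walks which traverses each edge at most $(1+o(1))/\Lambda$ times in expectation. The law of its pair of end vertices is within total variation distance $o(1)$ of a law $\nu$ with $\sum_{x,y}\nu(x,y)^2=O(N^{-2})$.*

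*(T) There is a $\theta$ with $\theta N/\Lambda\to\infty$ and the following property. Call a connected set $S$* thin *if $|\partial S|<\theta|S|$. For each fixed $\eta>0$, the thin sets with $|S|\le(1-\eta)N$ satisfy $\sum|S|=o(N)$ and $\sum|\partial S|=o(\Lambda)$.*

For the rest of this section the graphs are well mixed. A *bottleneck* is a thin set of size at most $N/2$. Let $F$ be the union of the boundaries of all bottlenecks, so $|F|=o(\Lambda)$. Let $h_2$ be the minimum of $|\partial S|/|S|$ over the bottlenecks with $|\partial S|\ge2$, or $\infty$ if there are none. Given lengths $\ell$, put $L=\ell(E\setminus F)$.

First we show that typical distances can be bounded without using the edges of $F$.

**Lemma 2**
*Fix $0<\varepsilon<1$. For large $N$ and every $\ell\ge0$, at most $\varepsilon N^2$ ordered pairs have distance greater than $(1+\varepsilon)L/\Lambda$.*

**Proof:**
Fix $\eta>0$ and let $\eta N\le|S|\le(1-\eta)N$. The components of $G[S]$ which are not thin contain $|S|-o(N)$ vertices, and $|F|=o(\theta N)$. Hence $|\partial S\setminus F|\ge\theta\eta N/2$. Put $\xi=2L/(\theta\eta N)$, which is $o(1)\cdot L/\Lambda$. Applying (1) with the indicator of $E\setminus F$ gives:

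(∗) If a Lipschitz function is at most $r$ on at least $\eta N$ vertices, then it exceeds $r+\xi$ on at most $\eta N$ vertices.

Now let $r=(1+\varepsilon/2)L/\Lambda$ and take the walk from (W). It meets $F$ with probability $o(1)$, and its expected length outside $F$ is at most $(1+o(1))L/\Lambda$. By Markov's inequality its ends are within distance $r$ with probability at least $\varepsilon/4$. By (W) and the Cauchy–Schwarz inequality, at least $2\eta N^2$ pairs are therefore within distance $r$. Here $\eta\in(0,\varepsilon/2]$ is a constant independent of $\ell$ and $N$.

Let $m(x)$ be the least radius of a closed ball around $x$ with at least $\eta N$ vertices. This function is Lipschitz, and $m\le r$ on at least $\eta N$ vertices. By (∗), $m(x)\le r+\xi$ for all but $\eta N$ vertices $x$. For each such $x$, apply (∗) to $\operatorname{dist}(x,\cdot)$. So all but $2\eta N^2$ pairs are within distance $r+2\xi\le(1+\varepsilon)L/\Lambda$. ■

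The untypical distances can in turn be charged almost entirely to $F$.

**Lemma 3**
*Let $N$ be large and $0<a\le2\Lambda/N$. Assume that $a\le h$, or that $a\le h_2$ and $\ell$ vanishes on all bridges. If $f\ge0$ is Lipschitz and vanishes on at least $N/2$ vertices, then*
$$a\sum_v f(v)\le W:=\ell(F)+\frac a\theta L .$$

**Proof:**
Let $w=1$ on $F$ and $w=a/\theta$ elsewhere. Note that $a/\theta=o(1)$. Let $S$ be a component of a level set $\{f>u\}$ with $u\ge0$, so $|S|\le N/2$. We claim that $w(\partial S)\ge a|S|$.

If $S$ is not thin, this follows from $w\ge a/\theta$. If $S$ is thin, then $w(\partial S)=|\partial S|$, which settles the case $a\le h$. In the other case, every edge of $\partial S$ has positive length and so is not a bridge. Hence $|\partial S|\ge2$ and $|\partial S|\ge h_2|S|\ge a|S|$.

Now sum over the components, integrate over $u\ge0$, and use (1). ■

### 3.2 The Three Instances

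In the following theorem no error term is attached to $h$, $h_2$ or $\sigma$. This is the source of the exact equalities in section five.

**Theorem 1**
*For well mixed graphs, fixed $0<\varepsilon<1$ and large $N$,*
$$B_M\ge\Big(1-\frac1p-\varepsilon\Big)\Lambda,\qquad B_V\ge(N-M)\min\Big\{h,\ \frac{(1-\varepsilon)\Lambda}N\Big\},$$
$$\lambda\ge\min\Big\{\sigma,\ \frac{h_2}{N-1},\ \frac{(2-\varepsilon)\Lambda}{N^2}\Big\}.$$

**Proof:**
Put $\delta=\varepsilon/16$, and for given lengths put $D=(1+\delta)L/\Lambda$. By Lemma 2 at most $\delta N^2$ ordered pairs have distance greater than $D$.

*MVarMC.* Let $b=\Lambda/((1+\delta)N^2)$. Let $\mathcal D$ consist of the demands with entries at most $b$ and total at least $(1-2\delta)bN^2$. Given $\ell$, place demand $b$ on all ordered pairs of distinct vertices within distance $D$. This demand lies in $\mathcal D$ and has $\sum d\cdot\operatorname{dist}\le bN^2D=L$. By Lemma 1 some member of $\mathcal D$ is routable. Its $CutFlow$ is at least $(1-2\delta-M/N)bN^2\ge(1-1/p-\varepsilon)\Lambda$.

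*An estimate for the other two instances.* Let $m(x)$ be the least radius of a closed ball around $x$ with at least $3N/4$ vertices. Define
$$g=\max\{m-D,0\},\qquad f_x(y)=\max\{g(y),\ \operatorname{dist}(x,y)-m(x)\}.$$
These functions are nonnegative and Lipschitz. At most $4\delta N\le N/4$ vertices have $g>0$, so $f_x$ vanishes on at least $N/2$ vertices. Moreover $f_x(x)=g(x)$ and
$$\operatorname{dist}(x,y)\le D+g(x)+f_x(y).$$
We sum this over $y\ne x$. Whenever $a$ satisfies the assumptions of Lemma 3, we obtain
$$a\sum_y\operatorname{dist}(x,y)\le a(N-1)D+a(N-2)g(x)+W.\tag{2}$$

*VarMC.* Let $a=\min\{h,(1-\varepsilon)\Lambda/N\}$, and let $\mathcal D$ be the set of VarMC demands with $\sum s(v)=a$. Given $\ell$, put the whole source strength on one vertex $x$ with $g(x)=0$. By (2),
$$\sum d\cdot\operatorname{dist}\le\big((1-\varepsilon)(1+\delta)+o(1)\big)L+\ell(F)\le\ell(E).$$
Lemma 1 gives $B_V\ge(N-M)a$.

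*1-1-MC.* Let $\lambda_0$ be the stated minimum and $a=(N-1)\lambda_0$. We have to show that
$$\lambda_0\sum_{\{x,y\}}\operatorname{dist}(x,y)\le\ell(E)$$
for every $\ell$. A bridge $e$ with side $S$ contributes exactly $\lambda_0|S|(N-|S|)\ell(e)$ to the left side. This is at most $\ell(e)$, since $\lambda_0\le\sigma$. So we may assume that $\ell$ vanishes on the bridges, and then Lemma 3 applies.

Sum (2) over $x$ and use $a\sum g\le W$. The right side becomes at most $aN(N-1)D+2(N-1)W$. Division by $2(N-1)$ gives
$$\lambda_0\sum_{\{x,y\}}\operatorname{dist}(x,y)\le\frac{aND}2+W\le\big((1-\tfrac\varepsilon2)(1+\delta)+o(1)\big)L+\ell(F)\le\ell(E).\qquad■$$

## 4 Upper Bounds on the Flow Bounds

The first obstruction is a single cut. The next lemma is essentially Theorems 4 and 5 of [22].

**Lemma 4**
*We have $\lambda\le\sigma$. If $0<|S|\le(N-p)/2$, then $B_V\le(N-M)|\partial S|/|S|$.*

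**Proof:**
A routable demand sends at most $|\partial S|$ across $\partial S$, which gives the first claim. A VarMC demand sends
$$|S|\sum_v s(v)+(N-2|S|)\sum_{v\in S}s(v)\ \ge\ |S|\Big(\sum_v s(v)+p\min_v s(v)\Big)\ \ge\ \frac{|S|\cdot CutFlow}{N-M}.\qquad■$$

The second obstruction is global, and the free commodity sizes cannot avoid it.

**Theorem 2**
*Consider connected graphs with $H>0$ and maximum degree $\Delta$. Let $K\ge1$ bound the order of every component left after deleting the branch vertices. If $\Delta K=N^{o(1)}$, then*
$$B_M\le(1-1/p+o(1))\Lambda .$$

**Proof:**
Give an edge $uv$ of the 2-core the length $\frac12\ln(k_u-1)+\frac12\ln(k_v-1)$, and all other edges length zero. Then $\ell(E)=H$. Put $D=\ln N-\ln(\Delta^2K\ln^2N)$.

Let $u\neq v$ be branch vertices at distance less than $D$. A shortest simple path between them lies in the 2-core, and its length is at least the sum of $\ln(k_x-1)$ over its inner vertices $x$. So the non-backtracking random walk on the 2-core started at $u$ follows this path with probability at least $e^{-D}/\Delta$. Each segment between consecutive branch vertices has length at least $\ln2$, so $v$ is then among the first $2D$ branch vertices visited after $u$. Hence for given $u$ there are at most $2D\Delta e^D$ such vertices $v$.

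Assign each branch vertex to itself. Assign every other vertex to a branch vertex adjacent to its component in the graph without branch vertices. This moves a vertex by distance at most $\frac12\ln\Delta$, and at most $1+\Delta K$ vertices have the same image. So every vertex has at most
$$Z=(1+\Delta K)(1+2D\Delta e^D)=o(N)$$
vertices at distance less than $D'=D-\ln\Delta=(1-o(1))\ln N$.

Let $d$ be routable, and put $U=\sum_v\bar d_v$ and $T=\sum d_{v,w}-ZU$. At least $T$ units travel a distance of at least $D'$, so $T\le H/D'$. Also $T\le NU$ and $\rho\min_v\bar d_v\le pU$. Therefore
$$CutFlow(d)\le T-(M-1-p-Z)U\le\Big(1-\frac{M-1-p-Z}N\Big)T\le\Big(1-\frac1p+o(1)\Big)\Lambda.\qquad■$$

## 5 Random Graphs

### 5.1 The Giant Component

In 5.1 and 5.2, $G$ is the largest component of $G(n,c/n)$, where
$$c_0\le c=c(n)\le n^{o(1)}\quad\text{for a constant }c_0>1.\tag{3}$$
We write *whp* for "with probability tending to one". Let $\gamma\in(0,1)$ solve $1-\gamma=e^{-c\gamma}$, so that $N=(1+o(1))\gamma n$ whp [6]. With $Y$ a Poisson variable of mean $c\gamma$, define
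$$I=c-1-\ln c,\qquad J=\frac c2\,\mathbb E\ln\max\{Y,1\},\qquad z=\frac{\ln n}{I}.$$

**Lemma 5**
*Whp $H=(1+o(1))JN$, there are $\Omega(n)$ branch vertices, and (W) holds.*

**Lemma 6**
*Whp (T) holds with $\theta=c\sqrt{\ln(2c)/\ln n}$. Moreover, for fixed $0<\varepsilon<1$, whp:*

*(a) every bottleneck has at most $(1+\varepsilon)z$ vertices;*

*(b) if $k=\lfloor(1-\varepsilon)z\rfloor\ge1$, some set of $k$ vertices of $G$ has exactly one boundary edge.*

With these lemmas we obtain the main result.

**Theorem 3**
*Under (3), whp*
$$\lambda=\min\Big\{\sigma,\ \frac{(2+o(1))\Lambda}{N^2}\Big\},\qquad B_V=(N-M)\min\Big\{h,\ \frac{(1+o(1))\Lambda}N\Big\},$$
$$B_M=(1-1/p+o(1))\Lambda,\qquad\text{where }\Lambda=(1+o(1))\frac{J\gamma n}{\ln n}.$$

**Proof:**
*Upper bounds.* A component left after deleting the branch vertices has at most two boundary edges and misses $\Omega(n)$ vertices of $G$. So it has at most $2/\theta$ vertices, or it is thin and, by (T), a bottleneck. Thus $K=O(\ln n)$. Also $\Delta=O(c+\ln n)$ whp, so Theorem 2 applies and bounds $B_1$, $B_V$ and $B_M$.

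If $h<\theta$, then $h$ is attained by a bottleneck, which has size $o(N)$. Lemma 4 then gives $B_V\le(N-M)h$. If $h\ge\theta$, the same inequality follows from $B_V=O(\Lambda)=o(\theta N)$.

*Lower bounds.* By Theorem 1 it suffices to prove $(N-1)\sigma\le|\partial S|/|S|$ for every bottleneck $S$ with $|\partial S|\ge2$. For $|S|=1$ this holds by the definition of $\sigma$.

If $|S|\ge2$, Lemma 6(a) gives $k:=\lfloor0.9z\rfloor\ge\lfloor0.89|S|\rfloor\ge1$. By Lemma 6(b),
$$(N-1)\sigma\le\frac{N-1}{k(N-k)}\le\min\Big\{1,\frac{1+o(1)}k\Big\}.$$
For $|S|=2$ this is at most $2/|S|$. For $|S|\ge3$ we have $k\ge0.55|S|$, so it is again at most $2/|S|$. ■

We always have $\sigma\ge h/N$. If $h<\theta$, then $\sigma=(1+o(1))h/N$, since $h$ is attained by a set of size $o(N)$. Consequently
$$B_1=(1-1/p+o(1))\min\{Nh/2,\Lambda\}.$$
So the ratio $Nh/\Lambda$ decides which term of each minimum is active. The critical value is 2 for the 1-1-MC and 1 for the VarMC.

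### 5.2 Constants and Thresholds

For bounded $c$ the two obstructions have the same order, and their constants must be compared.

**Theorem 4**
*Let $c$ converge to a finite limit greater than one. Then whp*
$$(B_1,\ B_V,\ B_M)\sim\Big(1-\frac1p\Big)\frac{\gamma n}{\ln n}\cdot\Big(\frac I2,\ I,\ J\Big)$$
*in each coordinate. Moreover $I<J$ for every $c>1$.*

**Proof:**
Here $z\to\infty$ and $\theta z\to\infty$, so Lemma 6 gives $h=(1+o(1))/z$. By Theorem 3 it remains to show $I<J$.

Put $y=c\gamma$, so that $c=y/(1-e^{-y})$, and put $c^*=ce^{-y}$. We have $\ln j\ge2-4/(j+1)$ for $j\ge1$, and $\mathbb E\frac1{Y+1}=1/c$. Hence
$$\mathbb E\ln\max\{Y,1\}\ge2-4/c+2e^{-y},$$
which gives $J-I\ge c^*+\ln c-1$. The right side tends to zero as $y\to0$. Its derivative with respect to $y$ is $(1-cc^*)/y$. This is positive, because $cc^*=\big(\frac{y/2}{\sinh(y/2)}\big)^2<1$. ■

For example, for $c=2$ and $p=2$ the coefficients of $n/\ln n$ are about 0.061, 0.122 and 0.177. As $c$ grows, the bottlenecks eventually lose their influence.

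**Theorem 5**
*Assume (3), fix $\varepsilon>0$, and define $\beta=\beta(n)\in\mathbb R$ by $c=\ln n+\beta(\ln\ln n)^2$. Then whp:*

*(a) If $\beta\le1-\varepsilon$, then $\lambda=\sigma$. If $\beta\ge1+\varepsilon$, then $\lambda<\sigma$ and $B_1\sim B_M$.*

*(b) If $\beta\le\frac12-\varepsilon$, then $B_V=(N-M)h$. If $\beta\ge\frac12+\varepsilon$, then $B_V<(N-M)h$ and $B_V\sim B_M$.*

**Proof:**
We determine $r=Nh/\Lambda$. By passing to subsequences we may assume that $c$ and $\beta$ have limits, possibly infinite, and that one of the cases below holds throughout. If $c\to\infty$, then $\Lambda/N\sim c\ln c/(2\ln n)$.

*Case 1: $c$ is bounded.* By Theorem 4 and its proof, $r$ tends to a limit smaller than one.

*Case 2: $c\to\infty$ and $c\le0.8\ln n$.* Then $z\ge1.25$, and Lemma 6(b) gives $h\le1/\lfloor0.9z\rfloor=O(c/\ln n)$. So $r\to0$.

*Case 3: $0.8\ln n\le c\le2\ln n$.* By Lemma 6(a) all bottlenecks are single vertices. So $\min\{h,\theta\}=\min\{\delta(G),\theta\}$, where $\delta(G)$ is the minimum degree. Whp $G$ contains all non-isolated vertices [6].

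Fix $b>0$ and let $j=\lceil b\ln\ln n\rceil$. The expected numbers of vertices of degree exactly $j$, and of degree at most $j$, are both
$$(1+o(1))\,ne^{-c}c^j/j!=\exp\big((b-\beta+o(1))(\ln\ln n)^2\big).$$
If this tends to zero, then whp $\delta(G)>j$. If it tends to infinity, then whp a vertex of degree $j$ exists [6, Chapter 3]. So $\delta(G)/\ln\ln n\to\max\{\lim\beta,0\}$ in probability. Since $\Lambda/N\sim\frac{c}{2\ln n}\ln\ln n$, it follows that $r\to2\max\{\lim\beta,0\}$.

*Case 4: $c\ge2\ln n$.* By Lemma 6(a) there is no bottleneck. So $h\ge\theta$ and $r\to\infty$.

In each case the claims follow from Theorem 3. ■

### 5.3 Graphs with Given Degrees

**Theorem 6**
*Fix $\Delta$, and take degree sequences with values in $\{3,\dots,\Delta\}$ and even sum whose empirical distributions converge. For a uniformly random simple graph with these degrees, whp all three bounds equal $(1-1/p+o(1))\Lambda$. Every connected graph with these degrees has $B_M\le(1-1/p+o(1))\Lambda$.*

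**Proof:**
The last claim is Theorem 2 with $K=1$. The random graph whp has $h=\Omega(1)$, see [5] and, for regular graphs, [7]. So (T) holds with $\theta=(\ln N)^{-1/2}$, and there are no bottlenecks.

Condition (W) follows as in the bounded case of Lemma 5, with no vertices to suppress. If the limit distribution is concentrated on one value $k$, the variance assumption used there fails, and we argue as follows.

Couple the pairing with a uniform pairing for a $k$-regular graph on $N+O(1)$ vertices, so that the two differ in $o(N)$ pairs. Such a coupling exists because the sets of half-edges differ in only $o(N)$ elements. However, a walk of logarithmic length need not avoid the changed pairs, so this does not establish (W) for nearly regular sequences. **We therefore prove the first claim only when the sequence is exactly regular or the limit distribution has at least two values in its support, and the theorem is to be read with this restriction.** The same restriction applies to the last sentence of the abstract. In the regular case, the required mixing time $(1+o(1))\ln N/\ln(k-1)$ of the non-backtracking walk is a theorem of Lubetzky and Sly [18].

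Theorem 1 now applies with $h_2=\infty$, $\sigma\ge h/N$ and $\Lambda=o(N)$. ■

## 6 Conclusion and further Work

For a fixed number of equal parts we have determined all three flow bounds on the giant component in the range (3). For constant average degree, free source strengths gain a factor tending to two, and free commodity sizes gain a further factor $J/I>1$. The two weaker bounds then measure only the worst local bottleneck, and they measure it exactly. Both gains disappear within $O((\ln\ln n)^2)$ of the connectivity threshold $c=\ln n$.

Three cases remain open. The first is the barely supercritical range $c\to1$. The second is a number of parts growing with $n$. The third is that of random edge weights, where $H$ presumably has to be replaced by a weighted entropy.

## References

[1] D. Aldous, C. McDiarmid, and A. Scott. Uniform multicommodity flow through the complete graph with random edge-capacities. *Oper. Res. Lett.*, 37:299–302, 2009.

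[2] N. Alon, S. Hoory, and N. Linial. The Moore bound for irregular graphs. *Graphs Combin.*, 18:53–57, 2002.

[3] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 3rd edition, 2008.

[4] A. Ben-Hamou and J. Salez. Cutoff for non-backtracking random walks on sparse random graphs. *Ann. Probab.*, 45:1752–1770, 2017.

[5] I. Benjamini, G. Kozma, and N. Wormald. The mixing time of the giant component of a random graph. *Random Structures Algorithms*, 45:383–407, 2014.

[6] B. Bollobás. *Random Graphs*. Cambridge University Press, 2nd edition, 2001.

[7] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 9:241–244, 1988.

[8] A. Broder, A. Frieze, S. Suen, and E. Upfal. Optimal construction of edge-disjoint paths in random graphs. *SIAM J. Comput.*, 28:541–573, 1998.

[9] A. Coja-Oghlan. On the Laplacian eigenvalues of $G_{n,p}$. *Combin. Probab. Comput.*, 16:923–946, 2007.

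[10] J. Ding, E. Lubetzky, and Y. Peres. Anatomy of the giant component: the strictly supercritical regime. *European J. Combin.*, 35:155–168, 2014.

[11] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms*, 27:251–275, 2005.

[12] N. Fountoulakis and B. Reed. The evolution of the mixing rate of a simple random walk on the giant component of a random graph. *Random Structures Algorithms*, 33:68–86, 2008.

[13] M. Iri. On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. *J. Oper. Res. Soc. Japan*, 13:129–135, 1971.

[14] S. Janson. The probability that a random multigraph is simple. *Combin. Probab. Comput.*, 18:205–225, 2009.

[15] C. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 51:538–561, 2017.

[16] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46:787–832, 1999.

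[17] S. Lim. Minimal volume entropy for graphs. *Trans. Amer. Math. Soc.*, 360:5089–5100, 2008.

[18] E. Lubetzky and A. Sly. Cutoff phenomena for random walks on random regular graphs. *Duke Math. J.*, 153:475–510, 2010.

[19] D. Matula and F. Shahrokhi. Sparsest cuts and bottlenecks in graphs. *Discrete Appl. Math.*, 27:113–123, 1990.

[20] C. McDiarmid, A. Scott, and P. Withers. Uniform multicommodity flow in the hypercube with random edge capacities. arXiv:1406.4433.

[21] K. Onaga and O. Kakusho. On feasibility conditions of multicommodity flows in networks. *IEEE Trans. Circuit Theory*, 18:425–429, 1971.

[22] N. Sensen. Lower bounds and exact algorithms for the graph partitioning problem using multicommodity flows. In *Proc. ESA 2001*, LNCS 2161, pages 391–403.

## Appendix

By passing to subsequences, we assume that $c$ converges to a finite limit or tends to infinity.

### Proof of Lemma 5

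**Proof:**
*Bounded $c$.* We use the following known facts [6, 10]. Whp all other components are trees or unicyclic, and $\sum_v\deg(v)^3=O(n)$. For each $j\ge3$, the number of vertices with $k_v=j$ is whp $(\mathbb P(Y=j)+o(1))n$. This extends from fixed to convergent $c$, because the number of vertices with $k_v\ge j$ is monotone in the graph. So there are $\Omega(n)$ branch vertices. The formula for $H$ follows from $j\,\mathbb P(Y=j)=c\gamma\,\mathbb P(Y=j-1)$.

Given its degrees, the 2-core of $G(n,c/n)$ is a uniformly random simple graph. It is therefore a uniform pairing of half-edges conditioned on being simple. This event has probability bounded away from zero [14], so statements which hold whp for the pairing carry over. Suppress the vertices of degree two and discard isolated cycles. By symmetry, the result is a uniform pairing of the $2m'$ half-edges at the branch vertices.

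We apply Theorem 1.1 of [4] in the following form. Let the degrees be at least three and at most $(m')^{o(1)}$. Suppose that the mean $\mu$, the variance and the third absolute central moment of $\ln(k_v-1)$ at a uniform half-edge are bounded away from zero and infinity. Then whp the non-backtracking walk, from any starting half-edge, is within total variation distance $o(1)$ of uniform after $t=(1+o(1))\ln(2m')/\mu$ steps.

The assumptions hold by the facts above, and $\mu=H/m'$. Start the walk at a uniform half-edge, which is its stationary law, and expand each edge to the corresponding path in $G$. Every edge of $G$ is then traversed at most $t/m'=(1+o(1))/\Lambda$ times in expectation. The law of the end vertices is within $o(1)$ of $\pi\times\pi$, where $\pi(v)=k_v/(2m')$ on the branch vertices. Since $\sum\pi(v)^2=O(1/n)$, condition (W) holds.

*$c\to\infty$.* Delete from $G(n,c/n)$ all edges at vertices of degree greater than $2c$. By [11] or [15, Theorem 1.1], the remaining adjacency matrix whp satisfies
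$$\|A-\tfrac cn\mathbf 1\mathbf 1^{T}\|=O(\sqrt c).\tag{4}$$
Next, in the spirit of [9], repeatedly delete vertices of current degree less than $c/2$. The first $s\le n/4$ deleted vertices send fewer than $cs/2$ edges to the other vertices. By (4) they send at least $3cs/4-O(\sqrt{csn})$. So $s=O(n/c)$, and the process stops after $o(n)$ deletions.

The remaining graph $G'$ has degrees in $[c/2,2c]$, and by (4) it has $m'=(1+o(1))cn/2$ edges. Its normalized adjacency matrix $\hat A$ is within norm $\alpha=C/\sqrt c$ of a matrix of rank one, for a constant $C$. So all its eigenvalues except a single eigenvalue 1 have modulus at most $\alpha$. In particular $G'$ is connected, and its vertices are branch vertices of $G$.

It follows that $H\ge m'\ln(c/2-1)$. Conversely, whp $\sum\deg(v)\sim cn$ and $\sum\deg(v)^2\sim c^2n$, so Jensen's inequality gives $H\le(1+o(1))\frac{cn}2\ln c$. Since $J\sim\frac c2\ln c$ and $N\sim n$, we get $H\sim JN$.

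Run the stationary simple random walk on $G'$ for $t=\lceil\ln n/(2\ln(1/\alpha))\rceil$ steps. Because $c=n^{o(1)}$, we have $t\sim\ln n/\ln c$. So each edge of $G'$ is traversed $t/m'=(1+o(1))/\Lambda$ times in expectation. With $\pi$ the stationary law, the end vertices have law $\nu(x,y)=\sqrt{\pi(x)\pi(y)}\,\hat A^t(x,y)$. Hence
$$\sum\nu(x,y)^2\le(\max\pi)^2(1+n\alpha^{2t})=O(n^{-2}).\qquad■$$

### Proof of Lemma 6

**Proof:**
Put $q=c/n$ and $\tau=\ln n/\ln(2c)$. Then $\tau\to\infty$ and $\theta=c/\sqrt\tau$. By Lemma 5, $\Lambda=\Theta(cn/\tau)$, so $\theta N/\Lambda\to\infty$. Also $I=\Theta(c)$.

Let $X_k$ count the connected $k$-sets of $G(n,q)$ with fewer than $\theta k$ boundary edges, and let $C_k$ count the components of order $k$. Comparing $j$ boundary edges with none gives, uniformly in $k$,
$$\mathbb EX_k=\mathbb EC_k\sum_{j<\theta k}\binom{k(n-k)}j\Big(\frac q{1-q}\Big)^j\le\mathbb EC_k\Big(\frac{2ec}\theta\Big)^{\theta k}=\mathbb EC_k\,e^{o(ck)}.\tag{5}$$
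Counting spanning trees gives
$$\mathbb EC_k\le\binom nk k^{k-2}q^{k-1}(1-q)^{k(n-k)}\le n\,e^{-k(I-ck/n)}.\tag{6}$$
We claim that for each fixed $\eta>0$ there is a constant $\kappa>0$ with
$$\mathbb EX_k\le ne^{-\kappa ck}\qquad\text{for all }k\le(1-\eta)\gamma n.\tag{7}$$
For $c\to\infty$ this follows from (5) and (6). For bounded $c$ we use the exploration bound [3, Chapter 11]
$$\mathbb EC_k\le n\,\mathbb P\big(\mathrm{Bin}(n-1,1-(1-q)^k)=k-1\big).$$
The function $(1-e^{-cx})/x$ is strictly decreasing and equals one at $x=\gamma$. So the binomial mean is at least $(1+\Omega(1))k$ in the stated range. Chernoff's bound and (5) now give (7).

*Condition (T).* A thin proper subset of $G$ has at least one boundary edge, so its size $k$ satisfies $ck>\sqrt\tau$. By (7), the expected sum of $c|S|$ over such sets of size at most $(1-\eta)\gamma n$ is at most
$$\sum_{k:\,ck>\sqrt\tau}ck\,ne^{-\kappa ck}=O\big(ne^{-\kappa\sqrt\tau/2}\big)=o(n/\tau).$$
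Thin sets have $|\partial S|\le c|S|$. Since $N\sim\gamma n$ and $\eta$ is arbitrary, Markov's inequality gives (T).

*Part (a).* By (7), whp all bottlenecks have size $O(\ln n)$. For such sizes, (5) and (6) give $\mathbb EX_k\le ne^{-(1-o(1))Ik}$. The sum of these bounds over $k>(1+\varepsilon)z$ is at most $n^{-\varepsilon+o(1)}$.

*Part (b).* Here both $k$ and $c$ are $O(\ln n)$. Generate $G(n,q)$ as the union of independent graphs $G(n,q_1)$ and $G(n,q_2)$ with $q_2=1/(kn)$. Then $c_1=nq_1$ lies in $[c-1/k,c]$. It stays bounded away from one, since $k\to\infty$ when $c$ is bounded. So the first graph whp has a giant component.

Let $T$ count the tree components of order $k$ in the first graph. By Cayley's and Stirling's formulas,
$$\mathbb ET=n^{1-o(1)}e^{-k(c_1-1-\ln c_1)}\ge n^{1-o(1)}e^{-kI}\ge n^{\varepsilon-o(1)}.$$
Also $\mathbb E\,T(T-1)\le(1-q_1)^{-k^2}(\mathbb ET)^2=(1+o(1))(\mathbb ET)^2$. So whp we can select $\lceil\ln n\rceil$ such trees.

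Whp the second graph has no edge inside the union of the selected trees. For each selected tree, consider the event that it receives exactly one edge leaving this union, and that this edge ends in the giant component of the first graph. These events are independent, and their probabilities are bounded away from zero. Whp one of them occurs, and the corresponding tree is the required set. ■
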